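# Proportional Splitting: Linear-Time Local Approximate Cholesky on Mesh-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical approximate Cholesky preconditioners are *local*: they eliminate one vertex at a time and replace its Schur clique by a sparse graph computed from the pivot star. Splitting each neighbor into copies, as in CAST-$\rho$, makes the replacement more accurate, but the extra edges can multiply in later eliminations. We show that on meshes this conflict between accuracy and fill can be removed.

We introduce *proportional splitting*, a deterministic local rule. Heavy neighbors are split according to their weight, and each light neighbor keeps a single edge. For every connected graph $G$ and every nonnegative diagonal matrix $\Gamma$, the resulting factor is a $(1\pm\delta)$ spectral approximation of $L_G+\Gamma$.

Our main theorem is that on *mesh-like* graphs, for fixed $\delta$, the factor has $O(n)$ nonzeros and is built in $O(n)$ arithmetic operations. This class is defined by regular volume growth of dimension below four, a resistance bound, and a moment bound on the weights. It contains the three-dimensional grid whenever the weights and their reciprocals have bounded average $p$-th power for some $p>6$, and the two-dimensional grid for $p>4$. The algorithm uses no coordinates, resistance estimates, or global sparsification.

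On arbitrary graphs, the same rule with $O_\xi(d)$ edges per degree-$d$ pivot gives condition number $O(n^\xi)$ for any fixed $\xi>0$. We claim no near-linear running time in that generality.

## 1 Introduction

Diffusion, potential flow, and implicit time stepping produce Laplacian and symmetric diagonally dominant M-matrix (SDDM) systems on two- and three-dimensional meshes, often with many right-hand sides. The best one can ask of a factorization for such a workload is linear construction time, linear size, and an iteration count independent of the mesh size.

Approximate Cholesky methods perform well on these problems in experiments [GKS, CLB]. When a vertex $v$ with incident weights $a_1,\dots,a_d$ and total weight $a$ is eliminated, exact elimination inserts the clique

$$
K_v=\sum_{i<j}\frac{a_ia_j}{a}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .
$$

The solvers AC [GKS], VAC [BKZ], and CAST [CMG] insert a random tree instead. The analysis of Kyng and Sachdeva [KS], which motivates these methods, uses $\Theta(\log^2 n)$ copies of every edge and gives $O(m\log^3n)$ time and size.

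Chaitanya, Musco, and Gionis [CMG] move the splitting to the pivot. Their CAST-$\rho$ update splits each neighbor into $\rho$ copies, connects the copies, and contracts them. They prove a local second-moment bound of order $1/\rho$, and they observe that the extra edges are nearly free on some graphs and very expensive on others. They leave open how the errors accumulate, how much downstream fill results, and how to choose $\rho$ adaptively. Together these lead to the following question.

**Question 1.1.** Can local splitting keep the total error of the factorization bounded while keeping its total fill linear?

We answer yes for mesh-like graphs. Two features of uniform splitting have to change. The local error must decrease as elimination proceeds, so that it can be summed. And edges of negligible relative weight must stop being copied. Our update therefore spends its budget on the neighbors that carry almost all of the pivot's weight, and only redirects the other edges.

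A heuristic count explains why this is affordable. Suppose that $n/k$ evenly spread vertices remain in a $D$-dimensional grid, $D\ge3$. A random walk travels a distance of about $\sqrt k$ before it meets one of them. A pivot thus has about $k^{D/2-1}$ significant neighbors, and all pivots at this stage have $nk^{D/2-2}$ together. This decays with $k$ exactly when $D<4$. The proof cannot assume that the remaining vertices are evenly spread, or that the residual graph resembles the exact Schur complement entry by entry. It must also account for the light edges, which cannot simply be discarded.

Our contributions are as follows.

1. **A local update whose budget follows the weight.** Suppose that the neighbors of relative weight below $1/s$ carry at most an $\varepsilon^2/100$ fraction of the star. We approximate $K_v$ within $1\pm\varepsilon$ using $d+s\,\varepsilon^{-O(1)}$ edges (Section 3).

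2. **Accuracy on every graph.** With a simple pivot schedule, local errors add up over $O(\log n)$ phases, whatever the length of the dependency chains inside a phase (Theorem 4.2).

3. **Linear fill and time on mesh-like graphs.** Most pivots need only a small budget, regardless of which vertices remain. The redirected edges merge so quickly that the edge count decays geometrically. This gives a $(1\pm\delta)$ factorization in $n\,\delta^{-O(1)}$ operations (Theorem 4.7).

The update combines the split-and-contract viewpoint of [CMG] with the expander approximation of product cliques due to Lee, Peng, and Spielman [LPS] and Kyng et al. [KLPSS]. Section 5 identifies the borrowed ingredients.

## 2 Preliminaries and Problem Setting

**Laplacian and SDDM systems.** Throughout, $G=(V,E,w)$ is a connected graph with $n\ge2$ vertices and positive weights. The input is $A=L_G+\Gamma$, where $\Gamma$ is an arbitrary nonnegative diagonal matrix, possibly zero. This covers shifts and Dirichlet boundary terms. We write $X[\mathbf x]=\mathbf x^\top X\mathbf x$ and pad matrices with zeros to size $n\times n$. Running times count exact arithmetic operations.

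**Elimination.** The vertices not yet eliminated are *active*. The *residual matrix* $R$ is the Laplacian of a *residual graph* on the active vertices, plus a nonnegative diagonal. Parallel edges are merged by adding weights.

Let a pivot $v$ have neighbors, or *terminals*, $u_1,\dots,u_d$. Denote the incident weights by $a_i$, their sum by $a$, and the diagonal excess by $g=R_{vv}-a$. The star and the clique of $v$ have quadratic forms

$$
S_v[\mathbf x]=\sum_i a_i(x_{u_i}-x_v)^2,\qquad K_v[\mathbf x]=\min_{y\in\mathbb R}\sum_i a_i(x_{u_i}-y)^2 .
$$

In particular $K_v\preceq S_v$.

Exact elimination records the column $\mathbf c=R\mathbf e_v/\sqrt{a+g}$ and subtracts $\mathbf c\mathbf c^\top$ from $R$. This deletes $v$ and its star, adds $a_ig/(a+g)$ to the excess of $u_i$, and inserts $\frac a{a+g}K_v$. We approximate only the last term. The *represented matrix* is $M=R+\sum\mathbf c\mathbf c^\top$, summed over the recorded columns. It equals $A$ at the start and $\widehat{\mathcal C}\widehat{\mathcal C}^\top$ at the end, where $\widehat{\mathcal C}$ is the factor.

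**Mesh-like graphs.** Distances and closed balls $B(v,r)$ always refer to the hop metric of the *input* graph. Consider the following conditions, with parameters $D\ge1$, $\theta\in[0,1]$, $p>1$, and $\Lambda\ge1$.

- **(M1) Volume.** $r^D/\Lambda\le|B(v,r)|\le\Lambda r^D$ for all $v$ and all $1\le r\le\operatorname{diam}G$.
- **(M2) Resistance.** Any two vertices $u,v$ at distance $\ell\ge1$ are joined by a unit flow $f$ inside $B(u,\Lambda\ell)$ with $\sum_ef_e^2\le\Lambda\ell^\theta$.
- **(M3) Weights.** $\sum_{e\in E}(w_e^p+w_e^{-p})\le\Lambda n$.

**Definition 2.1.** Put $\chi=\theta/D+2/p$. The graph $G$ is *mesh-like* if it satisfies (M1)–(M3) and

$$
\frac{1+\chi}{2}<\min\Bigl\{\frac2D,\;1-\frac1p\Bigr\}.\tag{1}
$$

In statements that assume (M1)–(M3), constants and exponents may depend on $D,\theta,p,\Lambda$. They never depend on $n$ or $\Gamma$. The algorithm is not told any of these parameters.

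**Examples.** If the weights are bounded above and below, then $p$ may be taken arbitrarily large, and (1) can be met whenever $D>1$ and $D+\theta<4$. A shortest path always gives (M2) with $\theta=1$. So every graph with such weights that satisfies (M1) with $1<D<3$ is mesh-like, whether or not it is planar.

The grid $\{1,\dots,N\}^D$ satisfies (M2) with $\theta=0$ for $D\ge3$, and with any $\theta>0$ for $D=2$. To see this, take a subcube of side $\Theta(\ell)$ containing $u$ and $v$. Route from each of them, along a discretized straight line, to a uniformly random point of the subcube. The averaged flow is $O(r^{1-D})$ at distance $r$ from its source, so its energy is $O(\sum_{r\le O(\ell)}r^{1-D})$.

Thus (1) holds on the cubic grid for $p>6$ and on the square grid for $p>4$. The ratio of the largest to the smallest weight may grow polynomially with $n$. For instance, lognormal weights with fixed parameters and arbitrary correlations satisfy (M3) with probability $1-O(1/\Lambda)$, by Markov's inequality.

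## 3 Proportional Splitting

### 3.1 The update

Fix a tolerance $\varepsilon\in(0,1/100]$ and put $\eta=\varepsilon^2/100$. For an integer $s\ge1$, a star with $a>0$ is *$s$-concentrated* if

$$
\sum_{i:\,a_i<a/s}a_i\le\eta a .
$$

Every such star is $\lceil d/\eta\rceil$-concentrated. The update takes an $s$-concentrated star in which some terminals are marked *pending*, meaning that they are due to be considered as pivots soon. We require the pending terminals to have total weight at most $a/10$.

A terminal is *light* if $a_i<\eta a/s$, and *heavy* otherwise. An *anchor* is a non-pending terminal with $a_i\ge a/s$. Let $H_0$ and $H_1$ be the non-pending and the pending heavy terminals. Write $h_0$ and $h_1$ for their total weights, and $h=h_0+h_1$.

Let $N$ be the least perfect square that is at least $s/\eta^2$. We use a symmetric stochastic $N\times N$ matrix $W$ with

$$
\|W-\mathbf 1\mathbf 1^\top/N\|\le\varepsilon/4
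$$

and with $\varepsilon^{-O(1)}$ nonzeros per row. Appendix A recalls an explicit construction.

> **Algorithm 1: Split-Update**
>
> 1. **Redirect.** Process the light terminals one at a time. Join each light terminal $i$ to the current anchor $j$ by an edge of weight $a_i$. Advance to the next anchor once $j$ has received total weight at least $4\eta a_j$, or at least $4da_j/a$ edges.
> 2. **Split.** For each nonempty class $H_q$, round the numbers $Na_i/h_q$, $i\in H_q$, up or down to integers $\rho_i$ with sum $N$. Give terminal $i$ exactly $\rho_i$ copies. Let $\phi_q:[N]\to H_q$ map copies to terminals.
> 3. **Connect and contract.** For each ordered pair of nonempty classes $(q,q')$ and each $W_{\alpha\beta}>0$, insert an edge between $\phi_q(\alpha)$ and $\phi_{q'}(\beta)$ of weight $\dfrac{h_qh_{q'}}{2hN}W_{\alpha\beta}$. Discard loops.

Let $\widehat K_v$ be the Laplacian of all inserted edges. We call the edges of Step 1 *redirected* and those of Step 3 *new*. Each redirected edge replaces one edge of the deleted star.

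**Proposition 3.1 (Cost).** Step 1 never runs out of anchors. Anchor $j$ receives weight at most $5\eta a_j$, on at most $(4d+s)a_j/a$ edges. There is an absolute constant $c_0$ such that the update creates at most $s\varepsilon^{-c_0}$ new edges and takes $O(d+s\varepsilon^{-c_0})$ operations.

*Proof.* See Appendix B.1.

**Theorem 3.2 (Local accuracy).** $(1-\varepsilon)K_v\preceq\widehat K_v\preceq(1+\varepsilon)K_v$.

*Proof.* See Appendix B.2.

The two classes are treated separately in order to limit what one pivot passes on to the next. Give an edge $e$ the *charge* $\psi(e)=0$, $1$, or $4$ when it has zero, one, or two pending endpoints.

**Lemma 3.3 (Pending terminals).** In $\widehat K_v$, a pending terminal $i$ has total weight at most $a_i$ to other pending terminals. Moreover, for any $\mathbf x$, let $Y_0$ and $Y_1$ be the contributions of the non-pending and the pending terminals to $S_v[\mathbf x]$. Then

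$$
\sum_{e=(u,u')\in\widehat K_v}\psi(e)\,w_e\,(x_u-x_{u'})^2\le\tfrac12Y_0+3Y_1 .
$$

*Proof.* See Appendix B.3.

### 3.2 The preconditioner

Elimination proceeds in phases. Let $n_j$ and $m_j$ be the numbers of active vertices and residual edges at the start of phase $j$. A *batch* is a set $F$ of $\lceil n_j/40\rceil$ active vertices, each of which has at most one tenth of its edge weight inside $F$.

> **Algorithm 2: Split-Chol$(A,(\varepsilon_j))$**
>
> Set $\sigma=1$. For $j=1,2,\dots$, while at least two vertices are active:
>
> 1. Set $\varepsilon=\varepsilon_j$, $\;\eta=\varepsilon^2/100$, $\;b=\sigma\varepsilon^{-c_0}$, and $\Delta=320\,(m_j/n_j+b)$.
> 2. Choose a batch $F$ and mark its vertices pending.
> 3. Give each $v\in F$ one *turn*, in any order. Read its current star, put $s=\min\{\sigma,\lceil d/\eta\rceil\}$, and apply the first case that holds:
>    - If $d>\Delta$, skip $v$.
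>    - If $a\le\varepsilon g$, eliminate $v$ and omit its clique.
>    - If the star is $s$-concentrated, eliminate $v$, using $\widehat K_v$ in place of $K_v$.
>    - Otherwise skip $v$ and call it *diffuse*.
>
>    After its turn, $v$ is no longer pending.
> 4. If fewer than $|F|/2$ vertices were eliminated, the phase *fails* and $\sigma$ is doubled.
>
> Finally, record the column $\sqrt{R_{vv}}\,\mathbf e_v$ for the last vertex $v$.

We write $\sigma_j,b_j,\Delta_j,\eta_j$ for the values used in phase $j$. For $v\in F$, the quantities $S_v,d_v,a_v,g_v$ refer to the start of its turn, whether or not $v$ is then eliminated.

**Lemma 3.4 (Phases).**

(a) A batch exists and can be found in $O(n_j+m_j)$ operations.

(b) Throughout the phase, each pending vertex has at most one tenth of its edge weight to pending vertices. Thus the requirement of Algorithm 1 is met.

(c) Phase $j$ takes $O(m_j+n_jb_j)$ operations.

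(d) The phase can fail only if more than $n_j/160$ vertices are diffuse. A phase that does not fail eliminates at least $n_j/80$ vertices.

*Proof.* See Appendix B.4.

## 4 Global Theory of the Factorization

### 4.1 Accuracy on every graph

Let $L_j$ be the Laplacian of the residual graph at the start of phase $j$. The stars read during the phase contain edges inserted earlier in the same phase. Nevertheless, their total energy is bounded.

**Lemma 4.1 (Total star energy).** In every phase, $\sum_{v\in F}S_v\preceq8L_j$.

*Proof.* See Appendix B.5.

**Theorem 4.2 (Global accuracy).** Let $G$ be any connected weighted graph and let $A=L_G+\Gamma$.

(a) Let $\delta\in(0,1/2]$ and $\varepsilon_j=\delta/(100j^2)$. Algorithm 2 stops after $O(\log(n/\delta))$ phases. At all times $(1-\delta)A\preceq M\preceq(1+\delta)A$, and $L_j\preceq2L_G$ for all $j$.

(b) Let $\varepsilon_j=\varepsilon\le1/100$ be constant. A pivot of degree $d$ inserts at most $d\,\varepsilon^{-O(1)}$ edges, and the condition number of $\widehat{\mathcal C}\widehat{\mathcal C}^\top$ relative to $A$ is at most $(n/\varepsilon)^{O(\varepsilon)}$.

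The implied constants are absolute.

*Proof.* See Appendix B.6.

### 4.2 Most pivots are concentrated

For the rest of Section 4, assume (M1)–(M3) and use the tolerances of Theorem 4.2(a). Put $k_j=n/n_j$. Fix

$$
0<t<\min\{2/D,\;1-1/p\},\qquad\gamma=\frac{1-t+\chi}{t}.
$$

Constants may also depend on $t$. We have $\gamma<1$ exactly when $t>(1+\chi)/2$, so condition (1) says that $\gamma<1$ is attainable.

For $v\in F$, let $f_v(r)$ be the weight of the edges of its star that end at distance more than $r$ from $v$. Lemma 4.1 and Theorem 4.2 give

$$
\sum_{v\in F}S_v\preceq16L_G.\tag{2}
$$

Evaluating (2) on cutoff functions bounds the weight of long edges.

**Lemma 4.3 (Long edges).** Let $r\ge4$, and let $Z\subseteq V$ have pairwise distances greater than $r/4$. In every phase,

$$
\sum_{v\in F:\ \operatorname{dist}(v,Z)\le r/4}f_v(r)=O\Bigl(\frac n{r^2}\Bigl(\frac{|Z|r^D}{n}\Bigr)^{t}\Bigr)
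\qquad\text{and}\qquad
\sum_{v\in F}f_v(r)=O\Bigl(\frac n{r^2}\Bigr).
$$

*Proof.* See Appendix B.7.

To turn these absolute bounds into relative ones, we need most pivots to be large.

**Lemma 4.4 (Small pivots).** There is $c>0$ such that, for every $\lambda\ge1$ and in every phase, all but $O(n/\lambda)$ vertices $v\in F$ satisfy $a_v+g_v\ge c\lambda^{-\chi}$.

*Proof.* See Appendix B.8.

**Theorem 4.5 (Splitting budget).** There is $C$ such that phase $j$ does not fail if $\sigma_j\ge Ck_j^\gamma\varepsilon_j^{-2-3/t}$. Consequently $\sigma_j$ and $b_j$ are at most $k_j^\gamma\,(j/\delta)^{O(1)}$.

*Proof.* See Appendix B.9.

The proof gives each pivot its own radius, namely the largest one whose ball contains few active vertices. Where active vertices are dense, many pivots share the energy of one cutoff function. Where they are sparse, the radius is large and the cutoffs have little energy per unit volume. No assumption on the active set is needed.

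### 4.3 Downstream fill decays

When $\gamma<1$ and $\delta$ is fixed, Theorem 4.5 implies that only $O(n)$ new edges are ever created. This alone would give $O(n\log n)$ time, because a light edge can be redirected in every phase. The next result removes the logarithm.

**Theorem 4.6 (Decay of fill).** If $G$ is mesh-like, there is $\nu>0$ such that

$$
m_j+n_jb_j\le n\,k_j^{-\nu}\,(j/\delta)^{O(1)}\qquad\text{for all } j.
$$

*Proof.* See Appendix B.10.

The idea is that most edges stay within distance about $k_j^t$ of the place where they were created. A ball of that radius typically contains too few pairs of active vertices to keep those edges distinct, so they merge.

**Theorem 4.7 (Linear-time factorization).** Let $G$ be mesh-like, let $\Gamma$ be any nonnegative diagonal matrix, and let $\delta\in(0,1/2]$. Given only $A=L_G+\Gamma$ and $\delta$, Algorithm 2 deterministically computes a factor $\widehat{\mathcal C}$, triangular in the elimination order, such that

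$$
(1-\delta)A\preceq\widehat{\mathcal C}\widehat{\mathcal C}^\top\preceq(1+\delta)A .
$$

The number of operations and the number of nonzeros are at most $n\,\delta^{-C}$, where $C$ depends only on $D,\theta,p,\Lambda$. In particular, after $O(n)$ preprocessing, each consistent system $A\mathbf x=\mathbf b$ is solved to relative error $\tau\le1/2$ in the $A$-norm in $O(n\log(1/\tau))$ operations.

*Proof.* See Appendix B.11.

Outside the range (1), the same argument gives a subquadratic bound.

**Proposition 4.8 (Higher dimensions).** Under (M1)–(M3), if $\gamma\ge1$, the factorization takes $n^{2\gamma/(1+\gamma)}(\delta^{-1}\log n)^{O(1)}$ operations. On the $D$-dimensional grid with $D\ge4$, weights bounded above and below, and fixed $\delta$, this is $n^{2-4/D+o(1)}$.

*Proof.* See Appendix B.12.

**Scope of the guarantees.** The accuracy bounds hold on every connected graph. The linear cost is proved only for mesh-like graphs, which excludes expanders and grids with unrestricted weights. We prove no lower bound showing that dimension four is a barrier. The results concern Algorithm 2, whose update is neither a tree nor unbiased, and they do not give a global guarantee for CAST itself. The constants are large, and we report no experiments.

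## 5 Related Work

**Local approximate elimination.** Kyng and Sachdeva [KS] showed that clique sampling alone gives a nearly-linear-time factor for every graph, with $O(m\log^3n)$ nonzeros. The practical variants [GKS, CLB, BKZ, CMG] sample far fewer edges, and those papers prove no global spectral bound at their sampling rates. Theorem 4.7 keeps the updates local and removes all logarithmic factors on mesh-like graphs. We know of no earlier proof of linear cost together with bounded condition number for a local incomplete factorization, even on the unweighted cubic grid.

**Sparsified Cholesky factorization.** The closest technical predecessors are [LPS] and [KLPSS]. They approximate a product clique by splitting its heavy vertices, connecting the copies with an expander, and attaching the light vertices to heavy ones. They also eliminate strongly diagonally dominant subsets and use summable tolerances across levels. Algorithm 1 and our batches adapt these ideas. Those papers obtain linear-size factors for all graphs, but they control fill by repeatedly sparsifying the whole residual graph, and their construction time is superlinear. What is added here is a budget determined by concentration instead of degree, together with Theorems 4.5 and 4.6, which make global sparsification unnecessary on mesh-like graphs.

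**Fast general and planar solvers.** Jambulapati and Sidford [JS] solve arbitrary Laplacian systems in expected time $m(\log\log n)^{O(1)}\log(1/\tau)$. Koutis and Miller [KM] achieve linear work on planar graphs. Both use recursive iterations instead of a single triangular factor. Problem 2.3 of [A+] asks for an algebraic multigrid preconditioner of constant quality and linear application cost for a broad class of SDDM matrices, with linear construction time as a variant. Theorem 4.7 attains these quantitative targets, by elimination, on mesh-like graphs.

**Incomplete factorizations and multigrid.** Modified incomplete Cholesky reduces the condition number of the model problem to the order of the inverse mesh width [Gus]. Tightening a drop tolerance on coarser levels is an established heuristic [PBW]. Schäfer, Sullivan, and Owhadi [SSO] prove near-linear bounds for incomplete Cholesky factorization of elliptic problems, using a geometric multiresolution structure. Multigrid with an auxiliary grid is optimal for uniformly elliptic problems when the geometry is available [Xu]. Napov and Notay [NN] guarantee the convergence rate of an algebraic method whose cost depends on the coarsening achieved.

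## 6 Conclusion

On mesh-like graphs, local splitting can be made steadily more accurate while the total fill stays linear. It suffices to split according to weight and to redirect light edges without copying them. Two questions remain open. One is whether an unbiased random-tree update with the same budget has comparable guarantees. The other is whether some local rule achieves linear cost in dimensions four and higher.

## Appendix A. Background on Expanders and Packings

**Expanders.** For every perfect square $N$ there is an explicit $8$-regular multigraph on $N$ vertices whose adjacency matrix $B$ has second-largest eigenvalue at most $5\sqrt2$. The neighbors of a vertex are computed in $O(1)$ operations ([GG]; see [HLW, Section 8]).

On $\mathbf 1^\perp$, the eigenvalues of $(I+B/8)/2$ lie in $[0,0.95]$. We take $W$ to be the least power of this matrix for which the corresponding power of $0.95$ is at most $\varepsilon/4$. It has $\varepsilon^{-O(1)}$ nonzeros per row and can be listed in $N\varepsilon^{-O(1)}$ operations.

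**Packings.** Under (M1), every degree of $G$ is at most $\Lambda$. Call a set *$r$-separated* if its pairwise distances exceed $r$. The balls of radius $r/2$ around its points are disjoint. For $r\ge1$, comparing volumes gives two facts.

- **(P1)** An $r$-separated set has $O(1)$ points in any ball of radius $8r$.
- **(P2)** If $r\le\operatorname{diam}G$, an $r$-separated set has $O(n/r^D)$ points.

## Appendix B. Proofs

In B.1–B.3 we write $x_i$ for $x_{u_i}$.

### B.1 Proof of Proposition 3.1

By concentration, the light terminals have total weight at most $\eta a$. The anchors have total weight at least $(9/10-\eta)a>a/2$.

The anchors left because of received weight satisfy $\sum4\eta a_j\le\eta a$. Those left because of edge count satisfy $\sum4da_j/a\le d$. Together they have weight at most $a/2$, so an anchor always remains.

An anchor exceeds either threshold by at most one edge. That edge has weight below $\eta a/s\le\eta a_j$, and $1\le sa_j/a$. This gives both bounds for anchor $j$.

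Step 3 creates at most $4\operatorname{nnz}(W)$ edges, and $N\le4s/\eta^2$. Since $\varepsilon\le1/100$, all constants can be absorbed into $\varepsilon^{-c_0}$. ∎

### B.2 Proof of Theorem 3.2

*Heavy terminals.* Let $\mu$ be the weighted mean of $x_i$ over the heavy terminals, and put

$$
E_H=\sum_{i\text{ heavy}}a_i(x_i-\mu)^2=\frac1{2h}\sum_{i,i'\text{ heavy}}a_ia_{i'}(x_i-x_{i'})^2 .
$$

For $i\in H_q$ we have $Na_i/h_q\ge N\eta/s\ge1/\eta$. Hence

$$
(1-\eta)\frac{a_i}{h_q}\le\frac{\rho_i}N\le(1+\eta)\frac{a_i}{h_q}.\tag{3}
$$

For $\mathbf y,\mathbf z\in\mathbb R^N$, let $U=N^{-2}\sum_{\alpha,\beta}(y_\alpha-z_\beta)^2$. With variances taken under the uniform distribution, $U\ge\operatorname{Var}\mathbf y+\operatorname{Var}\mathbf z$. Since $W$ is doubly stochastic,

$$
\Bigl|\frac1N\sum_{\alpha,\beta}W_{\alpha\beta}(y_\alpha-z_\beta)^2-U\Bigr|
=\frac2N\Bigl|\mathbf y^\top\Bigl(W-\frac{\mathbf 1\mathbf 1^\top}N\Bigr)\mathbf z\Bigr|
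\le\frac\varepsilon2\sqrt{\operatorname{Var}\mathbf y\,\operatorname{Var}\mathbf z}\le\frac\varepsilon4U .
$$

Apply this with $y_\alpha=x_{\phi_q(\alpha)}$ and $z_\beta=x_{\phi_{q'}(\beta)}$ for each pair of classes, and use (3). The energy $\widehat E_H$ of the new edges lies between $(1-\varepsilon/4)(1-\eta)^2E_H$ and $(1+\varepsilon/4)(1+\eta)^2E_H$. Therefore $|\widehat E_H-E_H|\le\varepsilon E_H/3$.

*Light terminals.* Let $j(i)$ be the anchor assigned to $i$, and put

$$
E_L=\sum_{i\text{ light}}a_i(x_i-\mu)^2,\qquad\widehat E_L=\sum_{i\text{ light}}a_i(x_i-x_{j(i)})^2 .
$$

Proposition 3.1 gives $\sum_{i\text{ light}}a_i(x_{j(i)}-\mu)^2\le5\eta E_H$. By Cauchy–Schwarz,

$$
|\widehat E_L-E_L|\le2\sqrt{5\eta E_HE_L}+5\eta E_H\le(\sqrt{5\eta}+5\eta)(E_H+E_L)\le\frac\varepsilon4(E_H+E_L).
$$

*Combining.* We have

$$
K_v[\mathbf x]=E_H+E_L-\frac1a\Bigl(\sum_{i\text{ light}}a_i(x_i-\mu)\Bigr)^2,
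$$

and the subtracted term is at most $\eta E_L$. Thus

$$
\bigl|\widehat K_v[\mathbf x]-K_v[\mathbf x]\bigr|\le\frac{\varepsilon/3+\varepsilon/4+\eta}{1-\eta}\,K_v[\mathbf x]\le\varepsilon K_v[\mathbf x].\qquad∎
$$

### B.3 Proof of Lemma 3.3

Since $h\ge(1-\eta)a$ and $h_1\le a/10$, we have $h_1/h\le1/9$. Anchors are not pending, so edges between two pending terminals come only from the class pair $(1,1)$. Their total weight at $i\in H_1$ is at most

$$
\frac{h_1^2}h\cdot\frac{\rho_i}N\le\frac{1+\eta}9a_i\le a_i .
$$

For the energy bound, shift $\mathbf x$ so that $x_v=0$. Write $Y_1=Y_1^H+Y_1^L$ for the heavy and light parts. We use $(y-z)^2\le2y^2+2z^2$, the row and column sums of $W$, inequality (3), and Proposition 3.1.

- The new edges from the pairs $(0,1)$ and $(1,0)$ have charge $1$ and energy at most $2(1+\eta)(Y_0/9+Y_1^H)$.
- The new edges from the pair $(1,1)$ have charge $4$ and energy at most $2(1+\eta)Y_1^H/9$.
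- The redirected edges of pending terminals have charge $1$ and energy at most $2Y_1^L+10\eta Y_0$.

All other edges have charge $0$. In the charged sum, the coefficient of $Y_0$ is $2(1+\eta)/9+10\eta\le1/2$. The coefficients of $Y_1^H$ and $Y_1^L$ are $(1+\eta)(2+8/9)\le3$ and $2$. ∎

### B.4 Proof of Lemma 3.4

(a) Give each residual edge $(u,v)$ the cost $w_{uv}(1/\deg u+1/\deg v)$, where $\deg$ is the weighted degree at the start of the phase. The total cost is at most $n_j$.

Color the vertices one at a time with $20$ colors, always choosing the color of least cost to the vertices already colored. The monochromatic edges then cost at most $n_j/20$. This cost equals the sum, over non-isolated vertices, of the fraction of the vertex's weight that goes to its own color. So at least $n_j/2$ vertices have at most one tenth of their weight to their own color. At least $\lceil n_j/40\rceil$ of them share a color, and any $\lceil n_j/40\rceil$ of these form a batch.

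(b) Let $u$ be pending. Its weight to non-pending vertices never decreases, because only a pending vertex can be eliminated.

Its weight to pending vertices never increases. Indeed, eliminating $v$ removes the edge $(u,v)$ and, by Lemma 3.3, adds at most the same weight from $u$ to pending vertices. The scaling by $a/(a+g)$ only helps. Skipping $v$ turns pending weight into non-pending weight.

(c) Count the edge endpoints located at pending vertices. Initially there are at most $2m_j$. The turn of $v$ removes its $d_v$ endpoints. A redirected edge keeps one endpoint and acquires a non-pending one. New edges add at most $2b_j$ endpoints per turn. Hence

$$
\sum_{v\in F}d_v\le2(m_j+n_jb_j).\tag{4}
$$

The same count applies if parallel edges are stored separately until a star is read or the phase ends. At those moments they are merged in linear time with an array indexed by vertices. Together with (a) and Proposition 3.1, this gives the cost.

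(d) By (4), at most $n_j/160\le|F|/4$ vertices have $d_v>\Delta_j$. A failed phase therefore has more than $|F|/4\ge n_j/160$ diffuse vertices. Any other phase eliminates at least $|F|/2\ge n_j/80$ vertices. ∎

### B.5 Proof of Lemma 4.1

Fix $\mathbf x$, and let

$$
\Psi=\sum_{e=(u,u')}\psi(e)\,w_e\,(x_u-x_{u'})^2,
$$

summed over the current residual edges. At the start of the phase $\Psi\le4L_j[\mathbf x]$, and $\Psi$ is never negative.

At the turn of $v$, the edges of its star contribute $Y_0+4Y_1$ to $\Psi$. If $v$ is eliminated, they are replaced by edges that contribute at most $Y_0/2+3Y_1$, by Lemma 3.3. If $v$ is skipped, it stops being pending and the same edges contribute $Y_1$.

In each case $\Psi$ drops by at least $(Y_0+Y_1)/2=S_v[\mathbf x]/2$. Summing over the turns proves the lemma. ∎

### B.6 Proof of Theorem 4.2

An elimination changes $M$ by $\frac a{a+g}(\widehat K_v-K_v)$, or by $-\frac a{a+g}K_v$ when $a\le\varepsilon g$. By Theorem 3.2 and $K_v\preceq S_v$, the change lies between $-\varepsilon S_v$ and $\varepsilon S_v$. The residual Laplacian loses $S_v$ and gains at most $(1+\varepsilon)S_v$.

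Let $M_j$ be the represented matrix at the start of phase $j$. Since $L_j\preceq M_j$, Lemma 4.1 shows that throughout the phase

$$
(1-8\varepsilon_j)M_j\preceq M\preceq(1+8\varepsilon_j)M_j,
\qquad\text{and that}\qquad
L_{j+1}\preceq(1+8\varepsilon_j)L_j.\tag{5}
$$

We check, inductively, that every pivot is positive. For an active vertex $v$, extend the indicator of $v$ on the active set to a vector $\mathbf y$ on $V$. Choose its values at the eliminated vertices in reverse order of elimination, so that $\mathbf c^\top\mathbf y=0$ for every recorded column. Then

$$
a_v+g_v=M[\mathbf y],\qquad y_v=1,\qquad y_u=0\ \text{ for all other active }u.\tag{6}
$$

Another active vertex exists at every turn, because $|F|<n_j$. So $\mathbf y$ is not constant. By (5), applied to the earlier steps, $M$ dominates a positive multiple of $L_G$. Since $G$ is connected, $a_v+g_v>0$.

Next we count phases. At most $80\ln n$ phases succeed. If $\sigma_j\ge\lceil n/\eta_j\rceil$, no vertex is diffuse and phase $j$ succeeds. So $O(\log(n/\varepsilon_j))$ of the first $j$ phases fail, and any phase index $j$ satisfies $j=O(\log(n/\varepsilon_j))$.

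In case (a), this gives $j=O(\log(n/\delta))$. Since $\sum_j8\varepsilon_j<0.14\,\delta$, the spectral bounds follow from (5).

In case (b), there are $J=O(\log(n/\varepsilon))$ phases. By (5) the condition number is at most $\bigl(\frac{1+8\varepsilon}{1-8\varepsilon}\bigr)^J=(n/\varepsilon)^{O(\varepsilon)}$. The edge bound follows from Proposition 3.1 and $s\le\lceil d/\eta\rceil$. ∎

### B.7 Proof of Lemma 4.3

For $z\in Z$, define the cutoff

$$
\mathbf y_z(u)=\max\{0,\;1-2\operatorname{dist}(u,z)/r\}.
$$

If $\operatorname{dist}(v,z)\le r/4$ and $\operatorname{dist}(u,v)>r$, then $\mathbf y_z(v)\ge1/2$ and $\mathbf y_z(u)=0$. Thus $f_v(r)\le4S_v[\mathbf y_z]$. By (2), the first sum in the lemma is at most $64\sum_{z\in Z}L_G[\mathbf y_z]$.

Each cutoff changes by at most $2/r$ across an input edge. By (P1), only $O(1)$ cutoffs change across any given edge. Let $E'$ be the set of edges across which some cutoff changes. Then $|E'|=O(\min\{n,|Z|r^D\})$. Hölder's inequality and (M3) give

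$$
\sum_{z\in Z}L_G[\mathbf y_z]=O\Bigl(r^{-2}\sum_{e\in E'}w_e\Bigr)
=O\Bigl(\frac n{r^2}\min\Bigl\{1,\frac{|Z|r^D}n\Bigr\}^{1-1/p}\Bigr).
$$

The first claim follows from $\min\{1,x\}^{1-1/p}\le x^t$. For the second, take $Z$ to be a maximal $r/4$-separated subset of $V$ and bound the minimum by $1$. ∎

### B.8 Proof of Lemma 4.4

Put $\ell=\lambda^{1/D}$. We exclude two kinds of vertices.

First, exclude $v\in F$ if, at its turn, no other active vertex lies within distance $\ell$. Of any two such vertices, the later one is active at the turn of the earlier one. So they form an $\ell$-separated set, and there are $O(n/\lambda)$ of them by (P2). If $\ell\ge\operatorname{diam}G$ there are none, since another vertex is always active.

Second, call an input edge *weak* if $w_e<\lambda^{-2/p}$. By (M3) there are at most $\Lambda n/\lambda^2$ weak edges. Exclude all vertices within distance $\Lambda\ell$ of an endpoint of a weak edge. By (M1) there are $O(n/\lambda)$ of them.

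Any other $v\in F$ has, at its turn, an active vertex $u\ne v$ within distance $\ell$. By (M2) they are joined by a unit flow $f$ inside $B(v,\Lambda\ell)$, and this flow uses no weak edge. Hence

$$
\sum_ef_e^2/w_e\le\Lambda\ell^\theta\lambda^{2/p}=\Lambda\lambda^\chi .
$$

Let $\mathbf y$ be the vector in (6). Cauchy–Schwarz gives $1=(y_v-y_u)^2\le\Lambda\lambda^\chi L_G[\mathbf y]$. Since $M\succeq A/2\succeq L_G/2$, we conclude that $a_v+g_v\ge\lambda^{-\chi}/(2\Lambda)$. ∎

### B.9 Proof of Theorem 4.5

Write $k,\varepsilon,\eta,\sigma$ for the values in phase $j$, and let $X$ be the active set at its start. Put

$$
Q=C_1k^\gamma\varepsilon^{-3/t},
$$

where $C_1\ge\Lambda4^D$ is a large constant. Suppose that $\sigma\ge2Q/\eta$, which is the hypothesis with $C=200C_1$. By Lemma 3.4(d), it suffices to show that at most $n_j/160$ vertices are diffuse.

A diffuse vertex was tested with $s=\sigma$, because the test with $s=\lceil d/\eta\rceil$ always passes. If at most $Q$ terminals carry all but $\eta a/2$ of the weight of a star, then

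$$
\sum_{a_i<a/\sigma}a_i\le Qa/\sigma+\eta a/2\le\eta a,
$$

and the star passes. In particular we may assume $Q<n_j$.

For $v\in F$, let $r(v)$ be the largest power of two such that $|X\cap B(v,r(v))|\le Q$. The choice of $C_1$ ensures $r(v)\ge4$. By the preceding paragraph, every diffuse $v$ satisfies

$$
f_v(r(v))>\eta a_v/2.\tag{7}
$$

*Total weight of long edges.* Fix a power of two $r$, and let $Z$ be a maximal $r/4$-separated subset of $\{v\in F:r(v)=r\}$. Each ball $B(z,2r)$ with $z\in Z$ contains more than $Q$ points of $X$. By (P1), each point lies in $O(1)$ of these balls. Therefore $|Z|=O(n_j/Q)$, and Lemma 4.3 gives

$$
\sum_{v:\,r(v)=r}f_v(r)=O\bigl(n_jk^{1-t}Q^{-t}r^{tD-2}\bigr).
$$

Since $tD<2$, the sum over powers of two converges. Using $\gamma t=1-t+\chi$, we obtain

$$
\sum_{v\in F}f_v(r(v))=O\bigl(C_1^{-t}\,n_j\,k^{-\chi}\varepsilon^3\bigr),\tag{8}
$$

with an implied constant independent of $C_1$.

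*Counting diffuse vertices.* Apply Lemma 4.4 with $\lambda=C_2k$. Choose the constant $C_2$ so that there are at most $n_j/320$ exceptions.

A diffuse vertex has $a_v>\varepsilon g_v$, and so $a_v\ge\varepsilon(a_v+g_v)/2$. If it is not an exception, then (7) gives $f_v(r(v))=\Omega(\varepsilon^3k^{-\chi})$. By (8), there are $O(C_1^{-t}n_j)$ such vertices. This is at most $n_j/320$ when $C_1$ is large, which proves the first claim.

Finally, $\sigma$ starts at $1$ and is doubled after phase $i$ only if $\sigma_i<Ck_i^\gamma\varepsilon_i^{-2-3/t}$. This threshold is nondecreasing in $i$. Hence $\sigma_j\le2Ck_j^\gamma\varepsilon_j^{-2-3/t}$, and the second claim follows. ∎

### B.10 Proof of Theorem 4.6

By (1), we may choose $t$ with $(1+\chi)/2<t<\min\{2/D,1-1/p\}$. Then $0<\gamma<1$. Choose $\zeta\in(0,1/2]$ so small that

$$
1+(1+\zeta)\chi-2t\le-\zeta
\qquad\text{and}\qquad
\frac{tD+\zeta}2-1\le-\zeta.\tag{9}
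$$

We prove the theorem with $\nu=\zeta(1-\gamma)$.

Fix $j$ and put $k=k_j$. Write $x\lesssim y$ if $x\le(j/\delta)^{O(1)}y$. Constant factors and sums over at most $j$ phases are absorbed by this notation.

By Theorem 4.5, every phase $i\le j$ has $n_ib_i\lesssim nk_i^{\gamma-1}$. This already bounds $n_jb_j$. Redirection does not increase the number of edges, and $G$ has $O(n)$ edges. Hence, for all $i\le j$,

$$
m_i\lesssim n
\qquad\text{and}\qquad
\Delta_i+b_i+\sigma_i\lesssim k_i\le k.\tag{10}
$$

Put $r=k^t$. If $r<4$, then $k=O(1)$ and (10) finishes the proof. So assume $r\ge4$.

*Tokens.* Give a token to each input edge, and to each new edge when it is created. The *birthplace* of the token is an endpoint of the input edge, or the pivot that created the new edge. A redirected edge inherits the token of the star edge it replaces. The tokens of all other deleted edges are destroyed. When parallel edges merge, one of their tokens is kept. Thus $m_j$ is the number of tokens that survive to the start of phase $j$.

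When pivot $v$ redirects an edge to an anchor $u$, the token makes a *jump* from $v$ to $u$. A new edge makes two jumps, one from its pivot to each endpoint. A jump is *long* if it spans distance more than $r$.

Anchors are not pending, so a token is redirected at most twice per phase. It therefore makes at most $2j$ jumps before phase $j$. If none of them is long, both of its endpoints lie within distance $\bar r=3jr$ of its birthplace.

Call phase $i<j$ *early* if $k_i\le k^\zeta$. Call a token early if it belongs to an input edge or was created in an early phase. We divide the surviving tokens into three groups.

*Group 1: tokens that are not early.* Their number is at most

$$
\sum_{i<j:\ k_i>k^\zeta}n_ib_i\lesssim nk^{-\zeta(1-\gamma)}.
$$

*Group 2: early tokens that made a long jump.* Consider a phase $i<j$, and apply Lemma 4.4 with $\lambda=k^{1+\zeta}$. There are $O(nk^{-1-\zeta})$ exceptional pivots. Each creates or redirects at most $\Delta_i+b_i\lesssim k$ tokens. Together they account for $\lesssim nk^{-\zeta}$ tokens.

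Every other pivot $v$ that inserts edges has $a_v>\varepsilon_ig_v$, and hence $a_v\gtrsim k^{-(1+\zeta)\chi}$. We claim that it causes $\lesssim k\,f_v(r)/a_v$ early tokens to make a long jump.

For redirected edges, Proposition 3.1 bounds the number by $(4\Delta_i+\sigma_i)f_v(r)/a_v$, and (10) applies.

New edges matter only if phase $i$ is early, in which case $b_i,\sigma_i\lesssim k^\zeta$. A new edge makes a long jump only if some heavy terminal is farther than $r$ from $v$. This forces $f_v(r)/a_v\ge\eta_i/\sigma_i$. The number of new edges is then at most

$$
b_i\le\frac{b_i\sigma_i}{\eta_i}\cdot\frac{f_v(r)}{a_v}\lesssim k^{2\zeta}\,\frac{f_v(r)}{a_v}\le k\,\frac{f_v(r)}{a_v}.
$$

This proves the claim.

Now sum over pivots using the second bound of Lemma 4.3, and then sum over phases. By (9), the size of Group 2 is

$$
\lesssim nk^{-\zeta}+k^{1+(1+\zeta)\chi}\,\frac n{r^2}\lesssim nk^{-\zeta}.
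$$

*Group 3: early tokens that made no long jump.* Let $Z$ be a maximal $\bar r$-separated subset of $V$. Assign each token to a point $z\in Z$ within distance $\bar r$ of its birthplace. Let $T_z$ be the number of surviving tokens assigned to $z$. Let $X_z$ be the set of vertices of $B(z,2\bar r)$ that are active at the start of phase $j$.

We bound $T_z$ in two ways. Each vertex is eliminated at most once, so it is the birthplace of $\lesssim k^\zeta$ early tokens. By (M1), this gives $T_z\lesssim\bar r^Dk^\zeta$. Also, the surviving tokens lie on distinct edges with both endpoints in $X_z$, so $T_z\le|X_z|^2$. The geometric mean of the two bounds is

$$
T_z\lesssim|X_z|\,k^{(tD+\zeta)/2}.
$$

By (P1), $\sum_z|X_z|=O(n_j)=O(n/k)$. So (9) gives $\sum_zT_z\lesssim nk^{-\zeta}$.

Adding the three groups gives $m_j\lesssim nk^{-\nu}$. ∎

### B.11 Proof of Theorem 4.7

The spectral bound is Theorem 4.2(a). For the cost, we first show that $k_j$ grows geometrically.

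Among the first $j-1$ phases, exactly $\log_2\sigma_j$ fail, and at most $80\ln k_j$ succeed. By Theorem 4.5,

$$
j-1\le80\ln k_j+\log_2\sigma_j=O\bigl(\ln k_j+\ln(j/\delta)\bigr).
$$

Since $\delta\le1/2$, it follows that $j\le C_3\ln(k_j/\delta)$ for a constant $C_3$. That is, $k_j\ge\delta e^{j/C_3}$.

By Lemma 3.4(c) and Theorem 4.6, the total number of operations is

$$
\sum_jO(m_j+n_jb_j)\le n\sum_{j\ge1}(j/\delta)^{O(1)}e^{-\nu j/C_3}\le n\,\delta^{-O(1)}.
$$

The column of $v$ has $d_v+1$ nonzeros, so (4) gives the same bound on the size of the factor.

For the last claim, take $\delta=1/2$. The relative condition number is at most $3$, so preconditioned conjugate gradients needs $O(\log(1/\tau))$ iterations, each of cost $O(n)$. If $\Gamma=0$, the last column is zero and the iteration is run on $\mathbf 1^\perp$. ∎

### B.12 Proof of Proposition 4.8

There are $O(\log(n/\delta))$ phases. Here $\lesssim$ hides factors $(\delta^{-1}\log n)^{O(1)}$.

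If phase $i$ fails, then $\sigma_i\lesssim k_i^\gamma$ by Theorem 4.5, and also $\sigma_i<\lceil n_i/\eta_i\rceil$. For every $j$, either $\sigma_j=1$, or $\sigma_j=2\sigma_i$ for some failed phase $i<j$. Since $n_j\le n_i$ and $\gamma\ge1$,

$$
n_jb_j\lesssim n+\max_{k\ge1}\min\{nk^{\gamma-1},\;n^2/k^2\}\lesssim n^{2\gamma/(1+\gamma)}.
$$

Moreover $m_j\le O(n)+\sum_{i<j}n_ib_i$. Lemma 3.4(c) now gives the operation count.

On the $D$-dimensional grid with $D\ge4$ and weights bounded above and below, we have $\theta=0$, and $p$ may be arbitrarily large. Taking $t$ close to $2/D$ makes $\gamma$ arbitrarily close to $D/2-1$. The exponent $2\gamma/(1+\gamma)$ then approaches $2-4/D$. ∎
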